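\documentclass{article}

\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{cleveref}
\usepackage[letterpaper,left=3cm,right=3cm,top=1in,bottom=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\sgn}{sgn}

\allowdisplaybreaks

\title{The Tightest Possible PAC-Bayes Bound, to Within One Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  PAC-Bayes bounds pay \(\log(1/\delta)\) for their confidence because they are proved with Markov's inequality, and this keeps them from matching the binomial test set bound.
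  We show that the term can be replaced by \(\frac12\Phi^{-1}(1-\delta)^2\), for every prior and sample size, at the cost of counting one additional training error.
  A matching construction then determines the smallest value that a valid PAC-Bayes bound can take at a given empirical risk and KL divergence, to within one error.
  To the same accuracy, this answers an open problem of Foong, Bruinsma, Burt and Turner.
  The proof rests on a sharp Gaussian tail inequality for arbitrary mixtures of product measures, which also gives Talagrand's convolution inequality with an explicit Gaussian tail.
\end{abstract}

\section{Overview}

Let \(S = (Z_1, \dots, Z_m)\) be a sample of independent examples and \(\ell \in [0,1]\) a loss.
A hypothesis \(h\) has in-sample risk \(L_S(h) = \frac1m \sum_i \ell(h, Z_i)\) and out-of-sample risk \(L(h) = \E L_S(h)\).
Averaging over a posterior \(\rho\) gives the Gibbs risks \(L_S(\rho)\) and \(L(\rho)\).
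PAC-Bayes theory certifies \(L(\rho)\) from \(L_S(\rho)\) and the divergence \(\KL(\rho, \pi)\) from a fixed prior \(\pi\).\footnote{Functions of a hypothesis and an example are assumed jointly measurable, and posteriors have finite divergence.}
\citet{biggs22} showed that such certificates can be evaluated cheaply, by drawing a fresh hypothesis for each example.
Once Monte Carlo error is cheap to remove, the remaining question is how tight the certificate itself can be.

Write \(\kl(q,p)\) for the divergence between Bernoulli laws and \(\kl^{-1}(q,c) := \sup\{p \in [0,1] : \kl(q,p) \le c\}\), taken to be \(1\) when \(q \ge 1\).
The benchmark is the following bound.

\begin{theorem}[\citealp{catoni07}]\label{th:old}
  Let \(C_\lambda(q,p) := -\log(1 - p + p e^{-\lambda}) - \lambda q\).
  For fixed \(\pi\), \(\lambda \ge 0\) and \(\delta \in (0,1)\), with probability at least \(1{-}\delta\), every \(\rho\) satisfies
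  \[ C_\lambda\big(L_S(\rho), L(\rho)\big) \le \frac{\KL(\rho,\pi) + \log\frac1\delta}{m}. \]
\end{theorem}

At empirical risk \(q\) and divergence \(K\), the best choice of \(\lambda\) gives the certificate
\begin{equation}\label{eq:barrier}
  \kl^{-1}\left(q, \, \frac{K + \log\frac1\delta}{m}\right).
\end{equation}
\citet{foong21} proved that the generic PAC-Bayes theorem of \citet{germain09}, which includes the PAC-Bayes-kl bound \citep{maurer04}, cannot go below \eqref{eq:barrier}.
At \(K = 0\) this is the Chernoff bound, which is looser than the binomial tail bound used on test sets \citep{langford05}.
Their Open Problem 2 asks for a PAC-Bayes bound which relaxes to the binomial one when \(\rho = \pi\).

\paragraph{Replacing Markov's inequality.}
The barrier comes from applying Markov's inequality to a prior average of products of independent factors.
Such an average can be a very complicated function of the sample, but its quantiles turn out to obey the same bound as those of a single Gaussian likelihood ratio.
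From here on, \(\Phi\) is the standard normal distribution function, \(\delta \in (0, \frac12)\), and
\[ \zeta := \Phi^{-1}(1-\delta). \]

\begin{theorem}[Main Result]\label{th:main}
  Let \(Z_1, \dots, Z_m\) be independent and let \(\pi\) be any prior.
  Suppose that the functions \(f_i(h,z) > 0\) and \(\kappa(h) \in [1,\infty)\) satisfy \(\E f_i(h, Z_i) = 1\) and \(f_i(h,z) \le \kappa(h) f_i(h,z')\) for all \(i, h, z, z'\).
  Then with probability at least \(1{-}\delta\),
  \[ \E_{H \sim \pi}\left[\frac{1}{\kappa(H)} \prod_{i=1}^m f_i(H, Z_i)\right] \le e^{\zeta^2/2}. \]
\end{theorem}

At \(\delta = 0.05\) the threshold is \(3.87\), where Markov's inequality gives \(20\).
It cannot be lowered: for uniform signs \(Z_i\) and \(f_i = 1 + \zeta Z_i/\sqrt m\), we can take \(\kappa \to 1\), and the logarithm of the product tends to a normal law with upper \(\delta\)-quantile \(\zeta^2/2\).
In the proof of \Cref{th:old}, the factor \(\kappa\) corresponds to exactly one more unit of loss.

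\begin{theorem}[PAC-Bayes with a Gaussian quantile]\label{th:new}
  For fixed \(\pi\) and \(\lambda \ge 0\), with probability at least \(1{-}\delta\), every \(\rho\) satisfies
  \[ C_\lambda\left(L_S(\rho) + \frac1m, \, L(\rho)\right) \le \frac{\KL(\rho,\pi) + \frac12\zeta^2}{m}. \]
\end{theorem}

No other method of proof can do appreciably better.
For given \(m\) and \(\delta\), call \(U : [0,1] \times [0,\infty) \to [0,1]\) a \emph{PAC-Bayes bound} if it is non-decreasing in both arguments and, for every prior, loss and i.i.d.\ data distribution, with probability at least \(1{-}\delta\) all posteriors satisfy \(L(\rho) \le U(L_S(\rho), \KL(\rho,\pi))\).
Let \(U^*(q,K)\) be the infimum of \(U(q,K)\) over all PAC-Bayes bounds.

\begin{theorem}[The tightest PAC-Bayes bound]\label{th:opt}
  For all \(m \ge 2\), \(\delta \in (0,\frac12)\), \(q \in [\frac1m, 1]\) and \(K \ge 0\),
  \[ \kl^{-1}\left(q - \frac1m, \, \frac{K + \frac12\zeta^2}{m}\right) \le U^*(q,K) \le \kl^{-1}\left(q + \frac1m, \, \frac{K + \frac12\zeta^2}{m}\right). \]
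\end{theorem}

As with \eqref{eq:barrier}, the upper value is attained by a \(\lambda\) chosen in advance for \((q,K)\); we do not claim that one bound attains it everywhere at once.
\Cref{th:new} improves on \Cref{th:old} whenever \(\lambda < \log\frac1\delta - \frac12\zeta^2\), which is \(1.64\) at \(\delta = 0.05\).
The relevant \(\lambda\) is of order \(\sqrt{(K+\zeta^2)/m}\) when \(q\) is away from \(0\) and \(1\), and the gain is largest at small \(K\).
For ten errors in a hundred examples, with \(\delta = 0.05\) and \(K = 0\), the certificate falls from \(0.189\) to \(0.168\), while the binomial bound is \(0.164\).

The closest earlier result to \Cref{th:main} is due to \citet{gozlan17}, who obtained the threshold \(e^{\zeta^2/2}\) for log-convex functions of a Gaussian vector from Ehrhard's inequality.
For a single hypothesis with i.i.d.\ binary losses, \Cref{th:new} reduces to an inequality of \citet{zubkov13}.
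Other refinements of the Chernoff bound for a single mean include \citet{bentkus04} and \citet{vlassis26}.
Improving Markov's inequality for mixtures on the discrete cube is the convolution problem of \citet{talagrand89}, discussed in \Cref{section:extension}.
From the work of \citet{eldanlee18} and \citet{lehec16} on its Gaussian version we take the idea of perturbing the sample in an adapted way.
Induction over coordinates with the Gaussian isoperimetric function goes back to \citet{bobkov97}, and related Brownian arguments appear in \citet{barthe00} and \citet{eldan15}.

\Cref{section:proof} proves \Cref{th:main,th:new}, and \Cref{section:opt} proves \Cref{th:opt}.
\Cref{section:extension} treats the open problem of \citeauthor{foong21}, Monte Carlo evaluation and the discrete cube.

\section{Proof of Theorems~\ref{th:main} and~\ref{th:new}}\label{section:proof}

Let \(\varphi = \Phi'\) and \(I(x) := \varphi(\Phi^{-1}(x))\), with \(I(0) = I(1) = 0\).
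This function is concave and symmetric about \(\frac12\), and
\begin{equation}\label{eq:I}
  \max I = \varphi(0), \qquad I(\delta) = \varphi(0) \, e^{-\zeta^2/2}.
\end{equation}
If \(G\) is standard normal and \(A\) is any event of probability \(x\), then
\begin{equation}\label{eq:bathtub}
  \E[G \one_A] \le I(x), \quad \text{with equality for } A = \{G > -\Phi^{-1}(x)\}.
\end{equation}

Given a set \(B\), we construct a noise process which removes probability from \(B\) at rate exactly \(I(\Pr(B))\).
Under any product measure whose factors vary by a ratio of at most \(\kappa\), the same noise removes probability at rate at most \(\kappa\varphi(0)\).
When \(B\) is a level set of the mixture, comparing the two rates bounds the level.
The construction goes from two points to one coordinate, and then to a product.

\begin{lemma}[Two points]\label{lem:two}
  Let \(\alpha \in (0,1)\) and \(0 \le b_0 < b_1 \le 1\).
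  There are \(j \ge 0\) and \(r_0, r_1 \in [0,1]\) such that, for all \(g_0, g_1 \in [0,1]\),
  \[ j\,|g_1 - g_0| + \alpha r_1 I(g_1) + (1-\alpha) r_0 I(g_0) \le I\big(\alpha g_1 + (1-\alpha) g_0\big), \]
  with equality at \((g_0,g_1) = (b_0,b_1)\).
\end{lemma}

\begin{proof}
  Let \(W\) be a standard Brownian motion, and choose \(w\) with \(\Pr(W_1 > w) = \alpha b_1 + (1-\alpha) b_0\).
  Put
  \[ M_t := \Phi\left(\frac{W_t - w}{\sqrt{1-t}}\right) \ \text{ for } t < 1, \qquad M_1 := \one\{W_1 > w\}. \]
  This is a continuous martingale which starts in \((b_0,b_1)\) and ends in \(\{0,1\}\).
  It therefore first hits \(\{b_0,b_1\}\) at a time \(\tau \le 1\).
  Define \(Y \in \{0,1\}\) by \(M_\tau = b_Y\).
  Optional stopping gives \(\Pr(Y = 1) = \alpha\) and \(\E W_\tau = 0\).
  Set
  \[ j := \E[W_\tau Y], \qquad r_y := \E\big[\sqrt{1-\tau} \,\big|\, Y = y\big]. \]
  By the strong Markov property, \(W_1 = W_\tau + \sqrt{1-\tau}\, G\), where \(G\) is standard normal and independent of the path up to \(\tau\) (on \(\{\tau = 1\}\), take \(G = W_2 - W_1\)).
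  The event \(A := \{G > -\Phi^{-1}(g_Y)\}\) has probability \(\alpha g_1 + (1-\alpha) g_0\).
  Conditioning on the path up to \(\tau\), and then applying \eqref{eq:bathtub} to \(W_1\), gives
  \[ j\,(g_1 - g_0) + \alpha r_1 I(g_1) + (1-\alpha) r_0 I(g_0) = \E[W_1 \one_A] \le I\big(\alpha g_1 + (1-\alpha) g_0\big). \]
  When \(g = b\) we have \(A = \{W_1 > w\}\), so equality holds.
  Replacing each \(g_y\) by \(1 - g_y\) changes the sign of the first term and nothing else.
  This proves the inequality with \(|j|\,|g_1 - g_0|\), and the equality case then forces \(j \ge 0\).
\end{proof}

Call a probability measure \(Q\) a \emph{\(\kappa\)-tilt} of \(P\) if its density \(f = dQ/dP\) satisfies \(\max f \le \kappa \min f\).

\begin{lemma}[One coordinate]\label{lem:one}
  Let \(P\) be a probability measure with full support on a finite set \(\Omega\), and let \(b : \Omega \to [0,1]\).
  There are \(J : \Omega^2 \to [0,\infty)\) and \(r : \Omega \to [0,1]\) such that
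  \begin{equation}\label{eq:one-a}
    \sum_{z,z'} J(z,z') \big(b(z) - b(z')\big) + \E_P[r I(b)] = I(\E_P b),
  \end{equation}
  and, for every \(\kappa \ge 1\), every \(\kappa\)-tilt \(Q = fP\) and every \(g : \Omega \to [0,1]\),
  \begin{equation}\label{eq:one-b}
    \sum_{z,z'} f(z) J(z,z') \big(g(z) - g(z')\big) + \kappa\, \E_Q[r I(g)] \le \kappa\, I(\E_Q g).
  \end{equation}
\end{lemma}

\begin{proof}
  Let \(p = \E_P b\).
  We split \(P\) into a sum of measures \(\mu\), each supported on at most two points and giving \(b\) the average \(p\).
  Each point with \(b(z) = p\) forms a piece by itself.
  Each pair with \(b(z) > p > b(z')\) forms a piece with masses
  \[ \mu(z) = \frac{P(z)P(z')\,(p - b(z'))}{\E_P (b-p)_+}, \qquad \mu(z') = \frac{P(z)P(z')\,(b(z) - p)}{\E_P (b-p)_+}. \]
  The pieces sum to \(P\) because \(\E_P(b-p)_+ = \E_P(p-b)_+\).

  Write \(|\mu|\) for the total mass of a piece and \(\bar\mu = \mu/|\mu|\).
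  Apply \Cref{lem:two} to each two-point \(\bar\mu\) and the values of \(b\), obtaining \(j_\mu\) and \(r_\mu(\cdot)\).
  On one-point pieces put \(r_\mu = 1\).
  Let \(J(z,z') = |\mu| j_\mu\) when \(b(z) > p > b(z')\), and \(J(z,z') = 0\) otherwise.
  Let \(r(z) = \sum_\mu \mu(z) r_\mu(z)/P(z)\).
  Summing over the pieces and using concavity,
  \begin{equation}\label{eq:underP}
    \sum_{z,z'} J(z,z')\,|g(z) - g(z')| + \E_P[r I(g)] \le \sum_\mu |\mu|\, I(\E_{\bar\mu} g) \le I(\E_P g).
  \end{equation}
  Both steps are equalities at \(g = b\), which proves \eqref{eq:one-a}.

  Now let \(a = \min f\), so that \(Q\) is the sum of \(aP\) and the non-negative measure \((f-a)P\).
  Concavity, followed by \eqref{eq:underP} and \(r \le 1\), gives
  \[ I(\E_Q g) \ge a\, I(\E_P g) + \E_P[(f-a) I(g)] \ge a \sum_{z,z'} J(z,z')\,|g(z) - g(z')| + \E_Q[r I(g)]. \]
  Multiplying by \(\kappa\) and using \(f(z) \le \kappa a\) proves \eqref{eq:one-b}.
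\end{proof}

A \emph{noise operator} on a finite set is a map of the form \((\N g)(x) = \sum_{x'} c(x,x') (g(x) - g(x'))\), with rates \(c \ge 0\).

\begin{lemma}[Products]\label{lem:product}
  Let \(P = P_1 \otimes \dots \otimes P_m\) have full support on a finite product space, and let \(B\) be any subset.
  There is a noise operator \(\N\), depending only on \(P\) and \(B\), such that
  \[ \E_P[\N \one_B] = I(P(B)) \qquad \text{and} \qquad \E_Q[\N g] \le \kappa\, I(\E_Q g) \]
  for every \(\kappa \ge 1\), every product \(Q = Q_1 \otimes \dots \otimes Q_m\) of \(\kappa\)-tilts of the \(P_i\), and every \(g\) with values in \([0,1]\).
\end{lemma}

\begin{proof}
  We use induction on \(m\).
  For \(m = 0\) the space is a single point, \(P(B) \in \{0,1\}\), and \(\N = 0\) works.

  For \(m \ge 1\), write points as \((z,y)\) with \(z\) the first coordinate.
  Let \(P'\) and \(Q'\) be the laws of \(y\) under \(P\) and \(Q\).
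  Let \(\N_z\) be the operator given by the induction hypothesis for \(P'\) and the section \(B_z = \{y : (z,y) \in B\}\).
  Take \(J\) and \(r\) from \Cref{lem:one} for \(P_1\) and \(b(z) = P'(B_z)\), and define
  \[ (\N g)(z,y) := \sum_{z'} \frac{J(z,z')}{P_1(z)} \big(g(z,y) - g(z',y)\big) + r(z) \big(\N_z\, g(z,\cdot)\big)(y). \]
  This is a noise operator.
  Put \(f = dQ_1/dP_1\) and \(\bar g(z) = \E_{Q'}\, g(z,\cdot)\).
  Since \(z\) and \(y\) are independent under \(Q\),
  \[ \E_Q[\N g] = \sum_{z,z'} f(z) J(z,z') \big(\bar g(z) - \bar g(z')\big) + \sum_z Q_1(z)\, r(z)\, \E_{Q'}[\N_z\, g(z,\cdot)]. \]
  The last expectation is at most \(\kappa I(\bar g(z))\) by induction, so \eqref{eq:one-b} bounds the right side by \(\kappa I(\E_Q g)\).
  When \(Q = P\) and \(g = \one_B\), we have \(\bar g = b\) and that expectation equals \(I(b(z))\).
  The right side is then \(I(P(B))\) by \eqref{eq:one-a}.
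\end{proof}

\begin{proof}[Proof of \Cref{th:main}]
  Let \(F\) be the left side of the claimed inequality, as a function of the sample, and let \(P\) be the law of the sample.

  Suppose first that each \(Z_i\) takes finitely many values, and discard those of probability zero.
  Let \(t\) be the smallest value of \(F\) with \(P(F > t) \le \delta\), so that \(P(F \ge t) > \delta\).
  It suffices to show \(t \le e^{\zeta^2/2}\).
  We may assume that there is a set \(B\) with
  \[ \{F > t\} \subseteq B \subseteq \{F \ge t\}, \qquad P(B) = \delta. \]
  Indeed, if \(P(F > t) < \delta\), append an independent coin of suitable bias as a further coordinate, with \(f_{m+1} = 1\), and use it to split \(\{F = t\}\).

  Take \(\N\) from \Cref{lem:product}.
  Its rates are non-negative, so \(\N\one_B \ge 0\) on \(B\) and \(\N\one_B \le 0\) off \(B\).
  Hence \((F - t)\,\N\one_B \ge 0\) everywhere.
  The measure \(Q_h\) with density \(\prod_i f_i(h, z_i)\) with respect to \(P\) is a product of \(\kappa(h)\)-tilts, and so
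  \[ t\, I(\delta) = t\, \E_P[\N\one_B] \le \E_P[F\, \N\one_B] = \E_{H \sim \pi}\left[\frac{\E_{Q_H}[\N\one_B]}{\kappa(H)}\right] \le \E_{H \sim \pi}\, I(Q_H(B)) \le \varphi(0). \]
  By \eqref{eq:I}, this says \(t \le e^{\zeta^2/2}\).

  In general, \(F\) is measurable with respect to a product of countably generated \(\sigma\)-fields.
  Generate each of them by an increasing sequence of finite partitions, and let \(F_k\) be the conditional expectation of \(F\) given the cells of the \(k\)th partitions.
  By independence and Fubini's theorem, \(F_k\) has the same form as \(F\), with each \(f_i(h,\cdot)\) replaced by its cell averages.
  These averages satisfy the assumptions with the same \(\kappa(h)\).
  Martingale convergence gives \(F_k \to F\) almost surely, so by Fatou's lemma \(\Pr(F > e^{\zeta^2/2}) \le \liminf_k \Pr(F_k > e^{\zeta^2/2}) \le \delta\).
\end{proof}

\begin{proof}[Proof of \Cref{th:new}]
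  Apply \Cref{th:main} with \(f_i(h,z) = e^{-\lambda \ell(h,z)} / \E e^{-\lambda \ell(h,Z_i)}\) and \(\kappa = e^\lambda\).
  On the resulting event, the Donsker--Varadhan inequality \(\E_\rho \psi \le \KL(\rho,\pi) + \log \E_\pi e^\psi\) shows that every \(\rho\) satisfies
  \[ -\lambda\big(m L_S(\rho) + 1\big) - \E_{H \sim \rho} \sum_{i=1}^m \log \E_{Z_i} e^{-\lambda \ell(H,Z_i)} \le \KL(\rho,\pi) + \tfrac12\zeta^2. \]
  For \(x \in [0,1]\) we have \(e^{-\lambda x} \le 1 - x + x e^{-\lambda}\).
  This and Jensen's inequality, applied over both \(H\) and \(i\), show that the left side is at least \(m\, C_\lambda(L_S(\rho) + \frac1m, L(\rho))\).
\end{proof}

The same argument applies to any bound built from an exponential moment of a sum of bounded per-example terms, including Bernstein-type and betting bounds.
In each case \(\log\frac1\delta\) becomes \(\frac12\zeta^2\) plus the range of one term.

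\section{Proof of Theorem~\ref{th:opt}}\label{section:opt}

We use two facts.
First, direct substitution shows that for \(0 < a < p < 1\) and every \(q\),
\begin{equation}\label{eq:tangent}
  \lambda = \lambda_{a,p} := \log\frac{p(1-a)}{a(1-p)} \quad \text{gives} \quad C_\lambda(q,p) = \kl(a,p) + \lambda (a - q).
\end{equation}
Second, let \(X \sim \Bin(m,p)\) with \(0 < p < 1\), and let \(\Psi(x) := \Phi\big(\sgn(x-p)\sqrt{2m\kl(x,p)}\big)\).
\citet{zubkov13} prove that
\begin{equation}\label{eq:zs}
  \Pr(X \le k-1) \le \Psi(k/m) \le \Pr(X \le k), \qquad k = 1, \dots, m-1.
\end{equation}
The second inequality is trivial at \(k = m\), and holds at \(k = 0\) because \(\Phi(-x) \le e^{-x^2/2}\) for \(x \ge 0\).
As \(\Psi\) is increasing,
\begin{equation}\label{eq:likely}
  \Pr(X \le \lceil m y \rceil) > \delta \quad \text{whenever } y \in [0,p] \text{ and } m \kl(y,p) < \tfrac12\zeta^2.
\end{equation}

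\begin{proof}[Proof of \Cref{th:opt}]
  Write \(c_K = (K + \frac12\zeta^2)/m\).

  \emph{Upper bound.}
  By \Cref{th:new}, \(U_\lambda(q,K) := \sup\{p \in [0,1] : C_\lambda(q + \frac1m, p) \le c_K\}\) is a PAC-Bayes bound for every \(\lambda > 0\).
  There is nothing to prove unless \(a := q + \frac1m < 1\).
  In that case put \(p = \kl^{-1}(a, c_K)\) and \(\lambda = \lambda_{a,p}\).
  Since \(C_\lambda\) is strictly increasing in its second argument, \eqref{eq:tangent} gives \(U_\lambda(q,K) = p\).

  \emph{Lower bound.}
  Now let \(a := q - \frac1m\), and fix any \(p\) with \(a < p < \kl^{-1}(a,c_K)\).
  We construct a problem in which every hypothesis has risk \(p\), but with probability greater than \(\delta\) some posterior has \(L_S(\rho) \le q\) and \(\KL(\rho,\pi) \le K\).
  This forces \(U(q,K) \ge p\) for every PAC-Bayes bound \(U\), which proves the claim.

  If \(m\kl(a,p) < \frac12\zeta^2\), a single hypothesis with \(\Ber(p)\) loss suffices, by \eqref{eq:likely}.
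  Otherwise, since \(m\kl(a,p) < K + \frac12\zeta^2\), continuity provides an \(\alpha \in (0,1)\) such that \(y := \alpha a + (1-\alpha)p\) satisfies
  \begin{equation}\label{eq:alpha}
    m\kl(a,p) - K < m\kl(y,p) < \tfrac12\zeta^2.
  \end{equation}
  An example is \(Z = (Y, V_1, \dots, V_M)\), where \(Y \sim \Ber(p)\).
  Given \(Y\), the \(V_h\) are independent \(\Ber(u_Y)\) variables, with \(u_0 = (1-\alpha)p\) and \(u_1 = \alpha + (1-\alpha)p\).
  The loss is \(\ell(h,Z) = V_h\), which has mean \(p\), and the prior is uniform on \(\{1,\dots,M\}\).

  The pair \((Y,V_1)\) is exchangeable.
  Change the marginal of \(V_1\) to \(\Ber(a)\), keeping the conditional law of \(Y\) given \(V_1\).
  Under the new law, \(Y\) has mean \(y\).
  Let \(v_0\) and \(v_1\) be the new conditional means of \(V_1\) given \(Y = 0\) and \(Y = 1\), and put \(x = my\).
  Then \(x v_1 + (m-x) v_0 = ma\), and the chain rule for the divergence gives
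  \[ K' := x \kl(v_1,u_1) + (m-x)\kl(v_0,u_0) = m\kl(a,p) - m\kl(y,p) < K. \]

  Let \(X = \sum_i Y_i\) for a sample of size \(m\).
  By \eqref{eq:likely} and \eqref{eq:alpha}, the event \(X \le \lceil x \rceil\) has probability greater than \(\delta\).
  On this event define
  \[
    (w_0, w_1) :=
    \begin{cases}
      \left(v_0, \ \dfrac{x v_1 + (X-x) u_1}{X}\right) & \text{if } X \ge x, \\[3mm]
      \left(\dfrac{(m-x) v_0 + (x-X)\min(v_1,u_0)}{m-X}, \ v_1\right) & \text{if } X < x.
    \end{cases}
  \]
  In both cases
  \begin{equation}\label{eq:w}
    X w_1 + (m-X) w_0 \le ma + 1 = mq, \qquad X \kl(w_1,u_1) + (m-X)\kl(w_0,u_0) \le K'.
  \end{equation}
  The first inequality uses \(X - x \le 1\).
  The second uses convexity of \(\kl(\cdot,u)\), together with \(\kl(\min(v_1,u_0),u_0) \le \kl(v_1,u_1)\), which holds because \(u_0 \le u_1\).

  Given \(Y_1,\dots,Y_m\), the loss vectors \((\ell(h,Z_i))_{i \le m}\) of the \(M\) hypotheses are independent with law \(\mu = \bigotimes_i \Ber(u_{Y_i})\).
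  This law has full support on \(\{0,1\}^m\), and the empirical law \(\mu_M\) of the loss vectors converges to it in probability as \(M \to \infty\).
  Let \(\nu = \bigotimes_i \Ber(w_{Y_i})\).
  When every vector occurs, let \(\rho\) share the \(\nu\)-mass of each vector equally among the hypotheses which have it.
  By \eqref{eq:w}, \(L_S(\rho) \le q\) and
  \[ \KL(\rho,\pi) = \KL(\nu,\mu_M) \longrightarrow \KL(\nu,\mu) \le K' < K \]
  in probability.
  For large \(M\), the required posterior therefore exists with probability greater than \(\delta\).
\end{proof}

\section{Test Sets, Monte Carlo Evaluation and the Discrete Cube}\label{section:extension}

\paragraph{Relaxing to the binomial bound.}
After \(k\) errors on \(m\) test examples, the binomial tail bound is \(\beta(k) := \sup\{p : \Pr(\Bin(m,p) \le k) \ge \delta\}\).
The question of \citet{foong21} calls for one bound which matches this at \(K = 0\) without being tuned to \(k\).
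We obtain it by letting \(\lambda\) depend on the true risk of the prior, which is unknown but not random, and then maximising over the possible values of that risk.

Put \(c = \zeta^2/(2m)\) and fix any \(b \in (0,1)\), which may be arbitrarily close to one.
The map \(a \mapsto \kl^{-1}(a,c)\) is continuous and strictly increasing on \([0,b]\).
For \(u = \kl^{-1}(a,c)\) with \(0 < a \le b\), set \(\lambda(u) = \lambda_{a,u}\).
Keep \(\lambda(u)\) constant for larger \(u\), and set \(\lambda(u) = 0\) for \(u \le \kl^{-1}(0,c)\).
Define
\[ U^\circ(q,K) := \sup\left\{p \in [0,1] : \kl(p,u) \le K \text{ and } C_{\lambda(u)}\big(q + \tfrac1m, p\big) \le c + \tfrac Km \text{ for some } u \in [0,1]\right\}. \]

\begin{theorem}[Binomial relaxation]\label{th:binomial}
  The function \(U^\circ\) is a PAC-Bayes bound.
  For every integer \(k \ge 0\) with \(k + 1 < bm\),
  \[ \beta(k) \le U^\circ(k/m, 0) \le \beta(k+1). \]
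  For fixed \(\delta\), \(b\) and \(q \in (0,b)\), the quantity \(\limsup_{m \to \infty} \sqrt{m/(q(1-q))}\,\big(U^\circ(q,K) - q\big)\) is finite for every \(K\), and is at most \(\zeta + O(K)\) as \(K \to 0\).
\end{theorem}

\begin{proof}
  The set defining \(U^\circ\) grows with \(q\) and \(K\).
  For validity, apply \Cref{th:new} with \(\lambda = \lambda(L(\pi))\).
  Data processing gives \(\kl(L(\rho),L(\pi)) \le \KL(\rho,\pi)\), so \(p = L(\rho)\) is feasible with \(u = L(\pi)\).

  At \(K = 0\) we must have \(u = p\).
  Let \(q = k/m\) and \(q' = (k+1)/m < b\).
  By \eqref{eq:tangent}, the point \(p = \kl^{-1}(a,c)\) with \(0 < a \le b\) is feasible exactly when \(a \le q'\).
  Points beyond \(\kl^{-1}(b,c)\) are infeasible, as \(C_\lambda\) increases in \(p\).
  Thus \(U^\circ(q,0) = \kl^{-1}(q',c)\).
  At this value of \(p\) we have \(\Psi(q') = \delta\), so \eqref{eq:zs} reads \(\Pr(X \le k) \le \delta \le \Pr(X \le k+1)\).
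  This places \(p\) between \(\beta(k)\) and \(\beta(k+1)\).

  For the last claim write \(v(x) = x(1-x)\).
  If \(p \ge q\) and \(\kl(p,u) \le K\), then \(u\) is bounded away from zero.
  Uniformly over such \(u\), we have \(\lambda(u) = (\zeta + o(1))/\sqrt{m\, v(\min(u,b))}\).
  Using the expansion \(C_\lambda(q,p) = \lambda(p-q) - \frac12\lambda^2 v(p) + O(\lambda^3)\), every feasible \(p \ge q\) satisfies \(p = q + O(m^{-1/2})\) and
  \[ \sqrt{\frac{m}{v(q)}}\,(p - q) \le \frac\zeta2\left(s + \frac1s\right) + \frac{K}{\zeta s} + o(1), \qquad s := \sqrt{\frac{v(q)}{v(\min(u,b))}}. \]
  Here \(s\) is bounded away from \(0\) and \(\infty\).
  Pinsker's inequality gives \(|u - p| \le \sqrt{K/2}\), so \(s = 1 + O(\sqrt K) + o(1)\) for small \(K\), and the claim follows.
\end{proof}

The bound \(U^\circ\) is designed for small \(K\).
To cover large \(K\) as well, one can use it at level \(\delta(1 - \frac1m)\) and take the minimum with the PAC-Bayes-kl bound at level \(\delta/m\).

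\paragraph{Monte Carlo evaluation.}
\Cref{th:new} does not require identically distributed examples, so it also applies to the estimator of \citet{biggs22}, whose summands have different means.

\begin{theorem}[Monte Carlo Gibbs bound]\label{th:mc}
  Fix a dataset \(s = (z_1,\dots,z_m)\) and a posterior \(\rho\).
  Draw \(H_{ij} \sim \rho\) independently for \(i \le n\) and \(j \le m\).
  With probability at least \(1{-}\delta\),
  \[ L_s(\rho) \le \kl^{-1}\left(\frac{1}{nm}\Big(1 + \sum_{i=1}^n \sum_{j=1}^m \ell(H_{ij}, z_j)\Big), \, \frac{\zeta^2}{2nm}\right). \]
\end{theorem}

\begin{proof}
  Let \(p = L_s(\rho)\), and call the two arguments on the right \(q'\) and \(c'\).
  The claim is immediate if \(p = 1\) or \(\kl(0,p) \le c'\).
  Otherwise choose \(a \in (0,p)\) with \(\kl(a,p) = c'\).
  Apply \Cref{th:new} with \(\lambda = \lambda_{a,p}\) to a single hypothesis whose losses are the \(nm\) summands.
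  By \eqref{eq:tangent} its conclusion is \(q' \ge a\), which gives \(\kl^{-1}(q',c') \ge p\).
\end{proof}

For \(L_s(\rho)\) away from \(0\) and \(1\), a given small width now needs a fraction \(\zeta^2/(2\log\frac1\delta)\) of the loss evaluations used there, about \(45\%\) at \(\delta = 0.05\).

\paragraph{The discrete cube.}
Let \(X\) and \(X'\) be independent and uniform on \(\{-1,1\}^m\).
For \(r \in (0,1)\), convolution with a biased coin is the operator \((T_r g)(x) = \E[g(X') \prod_i (1 + r x_i X'_i)]\).
\citet{talagrand89} conjectured that, for \(g \ge 0\) of mean one, \(\Pr(T_r g(X) > t) = O_r(1/(t\sqrt{\log t}))\) uniformly in \(m\).
The Gaussian analogue is due to \citet{eldanlee18} and \citet{lehec16}, and \citet{chen25} proved the statement on the cube up to a power of \(\log\log t\).
\Cref{th:main} gives the conjectured order.
We claim no priority for the order itself; what matters for risk certification is the exact Gaussian tail.

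\begin{theorem}[Convolution inequality]\label{th:cube}
  Let \(g \ge 0\) have mean one, and put \(\kappa = (1+r)/(1-r)\).
  For every \(m\) and \(t > \kappa\),
  \[ \Pr\big(T_r g(X) > t\big) \le \Phi\Big(-\sqrt{2\log(t/\kappa)}\Big) \le \frac{\kappa}{2t\sqrt{\pi \log(t/\kappa)}}. \]
  The supremum of the left side over \(m\) and \(g\) is at least \(\Phi(-\sqrt{2\log t})\).
\end{theorem}

\begin{proof}
  In \Cref{th:main}, take the prior with density \(g\) on the cube, \(f_i(h,x) = 1 + r h_i x\), and \(\zeta = \sqrt{2\log(t/\kappa)}\).
  The second inequality is \(\Phi(-\zeta) \le \varphi(\zeta)/\zeta\).
  For the lower bound, put \(\theta = \sqrt{2\log t}\) and \(g(x) = \prod_i (1 + \theta x_i/(r\sqrt m))\), which is non-negative for large \(m\).
  Then \(\log T_r g(X) = \sum_i \log(1 + \theta X_i/\sqrt m)\) converges to a normal law with mean \(-\theta^2/2\) and variance \(\theta^2\).
  This law exceeds \(\log t\) with probability \(\Phi(-\theta)\).
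\end{proof}

\end{document}
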